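# Sharp Limits on Average SIS Infection under Imitative and Logit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the susceptible-infected-susceptible (SIS) distancing game of Maitra, Paarporn and Eksin, low rationality can stabilize an endemic equilibrium around which imitators oscillate. We ask how far learning can lower the long-run average infection. We treat games that have a mixed endemic Nash equilibrium $(x^*,I^*)$ and in which full defection is not a strict equilibrium. The initial infection is below the no-distancing level $1-1/\mathcal R_0$.

Under replicator dynamics, the average lies strictly between $(1-x^*)I^*$ and $1-1/\mathcal R_0$. Both bounds are sharp, and one payoff comparison decides whether waves raise or lower the average.

Under logit learning with $\mathcal R_0>2$ and any rationality, even time-varying, the average is at least a constant times $(1-1/\gamma)_++1/(1+\ln\rho)$. Here $\gamma$ is the recovery rate in units of the revision rate, $\rho\ge1$ bounds the ratio of the two disease-free incentives to defect, and the constant depends only on $\mathcal R_0$ and $x^*$. Explicit games attain this order at constant high rationality. Hence, with the equilibrium fixed, the average can be made arbitrarily small if and only if $\gamma\le1$. In that case there are games in which stabilizing the equilibrium raises the average from nearly zero to $1-2/\mathcal R_0$.

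## I. Introduction

Voluntary distancing rises and falls with prevalence, and this feedback can sustain waves of infection. When it does, the equilibrium no longer measures the harm done by the disease. The relevant quantity is the infected fraction averaged over time.

Waves are well documented in epidemic games. Paarporn and Eksin [2] coupled SIS and replicator dynamics through a prevalence-dependent payoff matrix, and found limit cycles numerically. Convergence to periodic orbits is proved for a related model in [3], and [4] studies waves driven by social influence. In [5], simulations show how rationality changes the final size of an oscillating SIR epidemic. For environmental feedback, [6] shows that raising the logit rationality causes a Hopf bifurcation and can stabilize resource collapse. Outside epidemiology, cycling learners can do far better than the unique Nash equilibrium [7].

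The closest work is that of Maitra, Paarporn and Eksin [1]. For $\mathcal R_0>2$, they give conditions under which the endemic state $(x,I)=(1/2,\,1-2/\mathcal R_0)$ is locally asymptotically stable (LAS) at low rationality and unstable at high rationality. In one simulation, the stabilized state has less infection than the replicator waves. They leave a theoretical comparison open.

This leads to our question: *how much can be gained, or lost, by replacing waves with a stable equilibrium?* We answer it for the games of Definition 1, which include all those of [1, Theorem 2].

- For imitation, we find the sharp range of the average and the sign of its deviation from equilibrium (Theorem 1). In the setting of [1, Theorem 2], imitation can reduce the infection almost by half, but never by half.
- For logit learning with $\mathcal R_0>2$, we prove a lower bound for all rationality schedules (Theorem 2). We match it up to factors depending only on $\mathcal R_0$ and $x^*$ (Theorem 3). The gain from waves is unbounded exactly when recovery is no faster than strategy revision.

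We know of no earlier bounds of this kind for the model. Averaging logarithmic derivatives over a cycle is Volterra's classical method, and the potential in Section IV is in the spirit of average Lyapunov functions; see [8] for both.

Section II sets up the model, and Section III treats imitation. Sections IV and V prove the lower bound and its tightness. Section VI gives numerical examples, and Section VII concludes.

## II. Coupled Model and Admissible Games

Let $I$ be the infected fraction and $x$ the fraction that cooperates by distancing. As in [1],
$$\dot I=\beta(1-x)I(1-I)-\gamma I ,$$
and the payoff advantage of defection is
$$\Delta\mathcal U=(1-I)\big[x\delta_{TR1}+(1-x)\delta_{PS1}\big]+I\big[x\delta_{TR0}+(1-x)\delta_{PS0}\big],$$
where $\delta_{TR1},\delta_{PS1}>0$. We assume $R:=\mathcal R_0=\beta/\gamma>1$ and write
$$y=1-x,\qquad w=\frac{I}{1-I},\qquad (a,b,c,d)=(\delta_{TR1},\delta_{PS1},-\delta_{TR0},-\delta_{PS0}).$$
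In these variables,
$$\dot w=\gamma w\psi,\qquad \psi:=Ry-1-w, \tag{1}$$
$$\Delta\mathcal U=xP+yQ,\qquad P:=\frac{a-cw}{1+w},\qquad Q:=\frac{b-dw}{1+w}.$$
We also put $D:=(1+w)\Delta\mathcal U$.

With $L(s)=1/(1+e^{-s})$ and rationality $\sigma\ge0$, the two learning rules of [1] are
$$\text{replicator:}\quad \dot y=xy\,\Delta\mathcal U, \tag{2}$$
$$\text{logit:}\quad \dot y=p-y,\qquad p=L(\sigma\Delta\mathcal U). \tag{3}$$
Logit learners revise at unit rate, so $\gamma$ compares recovery with revision.

All initial states lie in the forward invariant set
$$\Omega=\{0<y<1,\ 0<w<R-1\},$$
where $0<I<1-1/R$. The *burden* of a trajectory is
$$\bar I=\liminf_{T\to\infty}\frac1T\int_0^T I\,dt .$$

**Definition 1.** Fix $x^*\in(0,1-1/R)$ and put $y^*=1-x^*$, $w^*=Ry^*-1$ and $I^*=1-1/(Ry^*)$. A game is *admissible* if $\Delta\mathcal U=0$ at $\mathbf z^*=(y^*,w^*)$, and $\Delta\mathcal U\le0$ at $(y,w)=(1,R-1)$. The second condition reads $b\le(R-1)d$.

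To locate the endemic equilibria, let $\hat y(w)=(1+w)/R$, and let $g(w)$ be the value of $\Delta\mathcal U$ at $(\hat y(w),w)$. Expanding gives
$$Rg(w)=(R-1)a+b-R(a+c)\frac{w}{1+w}+(c-d)w. \tag{4}$$

**Lemma 1.** *In an admissible game, $g>0$ on $[0,w^*)$, $g<0$ on $(w^*,R-1)$, and $g'(w^*)<0$.*

*Proof.* By (4), $(1+w)g(w)=(w^*-w)\lambda(w)$ with $\lambda$ affine. Since $g(0)>0$ and $g(R-1)\le0$, we have $\lambda(0)>0$ and $\lambda(R-1)\ge0$. Hence $\lambda>0$ on $[0,R-1)$. ∎

**Remark 1.** Since $g(0)>0$, every game with $b<(R-1)d$ is admissible for some $x^*$. If $b>(R-1)d$, full defection is a strict equilibrium with the maximal infection $1-1/R$.

The games of [1, Theorem 2] are exactly the admissible games with $x^*=1/2$. Indeed, the equality assumed there is $g(w^*)=0$. Given that equality, their two inequalities become $-2g(R-1)\ge0$ and $2a+(a+b)/w^*\ge0$, and the latter always holds.

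We use the following standard consequence of the Poincaré–Bendixson theorem [9].

**(PB)** *Suppose an analytic system has exactly one equilibrium in $\Omega$, and its Jacobian determinant there is positive. Then every trajectory that stays in a compact subset of $\Omega$ converges to the equilibrium or to a periodic orbit.*

Such an equilibrium is a node, focus or center, so it has no homoclinic orbit. When the limit is a periodic orbit, time averages converge to the averages over one period, which we denote by $\langle\cdot\rangle$.

## III. Average Infection under Replicator Dynamics

### A. Averages over a periodic orbit

**Lemma 2.** *In an admissible game, every trajectory of (1), (2) converges to $\mathbf z^*$ or to a periodic orbit in $\Omega$.*

The proof is in the Appendix.

In the coordinates $(\ln(y/x),\ln w)$, the vector field is $f=(\Delta\mathcal U,\gamma\psi)$. Its divergence is
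$$\operatorname{div}f=xy(Q-P)-\gamma w=\frac{\dot y}{y}-xP-\gamma w. \tag{5}$$

**Lemma 3.** *In an admissible game, every periodic orbit of (1), (2) in $\Omega$ satisfies*
$$\langle y\,\varphi(w)\rangle=\langle \hat y(w)\varphi(w)\rangle\quad\text{for all continuous }\varphi, \tag{6}$$
$$\langle xP\rangle+\langle yQ\rangle=\langle g(w)\rangle=0. \tag{7}$$
*Moreover, if such an orbit exists, then $c>0$ and $\langle w\rangle>w^*$.*

*Proof.* By (1), $y-\hat y=\dot w/(\beta w)$. Thus $(y-\hat y)\varphi(w)$ is a time derivative, which gives (6). Since $\Delta\mathcal U$ is the derivative of $\ln(y/x)$, its average is zero. Combined with (6), this gives (7).

If $c\le0$, then $P>0$, and (5) yields
$$\operatorname{div}(f/y)=-(xP+\gamma w)/y<0 .$$
Dulac's criterion then excludes periodic orbits. So $c>0$, and $g$ is strictly convex by (4). Jensen's inequality gives $g(\langle w\rangle)<\langle g(w)\rangle=0$. By Lemma 1, $\langle w\rangle>w^*$. ∎

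### B. Sharp bounds

**Theorem 1.** *Fix $\beta>\gamma>0$ and $x^*$, and consider replicator dynamics.*

1. *In every admissible game and from every initial state in $\Omega$,*
$$(1-x^*)I^*<\bar I<1-1/R .$$
2. *If such a trajectory does not converge to $\mathbf z^*$, then $\bar I-I^*$ has the same sign as $\delta_{PS0}-\delta_{TR0}$, zero included. If moreover $\delta_{TR1}\ge\delta_{PS1}$, this sign is positive.*
3. *For every $u\in[(1-x^*)I^*,\,1-1/R]$ and $\varepsilon>0$, there is an admissible game in which $|\bar I-u|<\varepsilon$ for almost every initial state in $\Omega$.*

*Proof.* By Lemma 2, it suffices to consider periodic orbits in parts 1 and 2.

*Part 1.* In $\Omega$ we have $w/R<I<1-1/R$. Lemma 3 therefore gives $\langle I\rangle>w^*/R=(1-x^*)I^*$.

*Part 2.* Using (4) in the equality $\langle g(w)\rangle=g(w^*)$, we obtain
$$R(a+c)\big(\langle I\rangle-I^*\big)=(c-d)\big(\langle w\rangle-w^*\big).$$
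Both $a+c$ and $\langle w\rangle-w^*$ are positive by Lemma 3, and $c-d=\delta_{PS0}-\delta_{TR0}$. This proves the first claim.

If $a\ge b$ and $c\le d$, then $Q\le P$. The divergence (5) is then negative, so no periodic orbit exists. This proves the second claim.

*Part 3.* For $\theta\in(w^*,R-1]$ and $K>0$, take
$$a=1,\qquad b=\theta K,\qquad d=K,\qquad c=\frac1{w^*}+\frac{Ky^*(\theta-w^*)}{x^*w^*}. \tag{8}$$
This game is admissible. At $\mathbf z^*$ we have $-xP=yQ$, so by (5) the trace of the Jacobian is
$$(b-dw^*)/R-\gamma w^*. \tag{9}$$
This is positive for large $K$. Every trajectory other than $\mathbf z^*$ then converges to a periodic orbit.

A periodic orbit with $\langle\operatorname{div}f\rangle>0$ is hyperbolic and repelling [9]. There are at most countably many such orbits, and each is the limit set only of its own points. So for almost every initial state, the limiting orbit has $\langle\operatorname{div}f\rangle\le0$. By (5), and since $P=1-(1+c)I$,
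$$-\beta\le-\gamma\langle w\rangle\le\langle xP\rangle=\langle x\rangle-(1+c)\langle xI\rangle\le1 .$$
In particular, $0\le\langle xI\rangle\le(1+\beta)/(1+c)$.

By (6) and (7), $\langle xP\rangle=-\langle\hat yQ\rangle=K(\langle w\rangle-\theta)/R$. By (6) again, $\langle I\rangle=\langle w\rangle/R+\langle xI\rangle$. Combining these relations gives
$$-\frac\beta K\le\bar I-\frac\theta R\le\frac1K+\frac{1+\beta}{1+c}. \tag{10}$$
As $K\to\infty$, also $c\to\infty$, so $\bar I\to\theta/R$. Finally, $\theta/R$ ranges over $((1-x^*)I^*,\,1-1/R]$. ∎

The inequality $\delta_{TR1}\ge\delta_{PS1}$ is the free-riding condition of [1]. Under it, imitation waves are always worse than the equilibrium, as in the simulation of [1]. Without it, they can be better, though only by a bounded factor.

## IV. A Lower Bound for Every Level of Rationality

From now on $R>2$. For $R\le2$, the choice $\sigma=0$ drives $y$ to $1/2$ and eradicates the disease.

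We allow any rule of the form
$$\dot y=p(t)-y,\qquad p(t)\in[0,1]\text{ measurable},\qquad p(t)\ge\tfrac12\text{ whenever }\Delta\mathcal U>0. \tag{11}$$
This covers logit learning with any schedule or feedback law $\sigma(t)\ge0$. It also covers best response, and populations that mix several rationality levels. Differential relations below hold for almost every $t$.

Fix $\rho\ge\max\{1,\delta_{PS1}/\delta_{TR1}\}$, and put
$$\kappa=x^*I^*,\qquad y_0=\min\{y^*,\tfrac12\},\qquad w_0=Ry_0-1>0 .$$
We first show that cooperation can be a best response only if the infection is large enough.

**Lemma 4.** *In an admissible game, if $0<y\le y^*$ and $\Delta\mathcal U\le0$, then $w\ge R\kappa y$ and $w\ge\kappa/\rho$.*

*Proof.* Let $B=cx^*+dy^*$. Indifference at $\mathbf z^*$ gives $Bw^*=ax^*+by^*\le\rho a$, and also $B>0$. Since $d>0$, we have $c\le B/x^*$.

The function $D$ is affine in $y$. With $q=y/y^*$, this gives
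$$D=qB(w^*-w)+(1-q)(a-cw)\ \ge\ B\Big(w^*\max\{q,1/\rho\}-\frac{w}{x^*}\Big).$$
So $D\le0$ forces $w\ge x^*w^*\max\{q,1/\rho\}$. It remains to note that $x^*w^*=R\kappa y^*\ge\kappa$. ∎

**Theorem 2.** *Let $R>2$. In every admissible game, every solution of (1), (11) in $\Omega$ satisfies*
$$\bar I\ \ge\ \frac{\kappa\,(y_0-1/R)}{3(1+\Lambda)},\qquad
\Lambda=\begin{cases}2\ln\rho,&\gamma\le1,\\[2pt] \min\Big\{2\ln\rho,\ \dfrac{\gamma}{\gamma-1}\ln\dfrac e\kappa\Big\},&\gamma>1.\end{cases}$$

*Proof.* Let $E$ be the set of times at which $y<y_0$ and $\Delta\mathcal U\le0$.

*Step 1: a potential.* Define $V=\gamma^{-1}\ln w+R\min\{y,y_0\}$, which is bounded above. When $y<y_0$, we have $\dot V=Rp-1-w$. When $y\ge y_0$, we have $\dot V=Ry-1-w$ almost everywhere. By (11), in both cases
$$\dot V\ge w_0-w-\tfrac R2\mathbf 1_E. \tag{12}$$
It remains to bound the measure of $E$ in terms of $\int I\,dt$.

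*Step 2: cooperation ends soon after the infection becomes small.* The ratio $r=w/y$ obeys
$$\frac{\dot r}{r}=1-\gamma+\gamma y(R-r)-\frac py. \tag{13}$$
If $\gamma>1$, then $\dot r/r\le1-\gamma<0$ whenever $r\ge R$. In that case we shift time so that $r\le R$ for all $t\ge0$.

Let $J$ be a component of $\{t\ge0:w<\kappa/2\}$, with left endpoint $t_0$. Let $t_1\in E\cap J$. We claim that
$$\gamma(t_1-t_0)\le\Lambda. \tag{14}$$

First we show that $w\ge R\kappa y$ throughout $[t_0,t_1]$. This holds at $t_1$ by Lemma 4. If it fails at some earlier time, let $t'$ be the next time at which $w=R\kappa y$. Then $Ry(t')<1/2$. Just before $t'$, we thus have $Ry<1/2$ and $w<R\kappa y$. There, Lemma 4 gives $\Delta\mathcal U>0$, so $\dot y>0$, while (1) gives $\dot w<0$. Hence $w-R\kappa y$ is negative and decreasing just before $t'$, and it cannot vanish at $t'$.

It follows that $Ry\le w/\kappa\le1/2$ on $[t_0,t_1]$. By (1),
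$$w(t)\le\tfrac\kappa2e^{-\gamma(t-t_0)/2}\quad\text{on }[t_0,t_1],\qquad \gamma\int_{t_0}^{t_1}Ry\,dt\le1 .$$
Lemma 4 gives $w(t_1)\ge\kappa/\rho$, so $\gamma(t_1-t_0)\le2\ln\rho$.

If $\gamma>1$, we also integrate (13), using $r(t_0)\le R$ and $r(t_1)\ge R\kappa$. This gives $\ln\kappa\le1-(\gamma-1)(t_1-t_0)$, and (14) follows.

*Step 3: charging $E$ to infection.* Let $I_\kappa=\kappa/(2+\kappa)\ge\kappa/3$. Outside the components $J$, we have $I\ge I_\kappa$. A component with $t_0=0$ contributes at most $\Lambda/\gamma$ to the measure of $E$.

Every other component starts at $I(t_0)=I_\kappa$. For one that meets $E\cap[0,T]$, put $\ell=\sup(E\cap J\cap[0,T])-t_0$. By $\dot I\ge-\gamma I$ and (14),
$$\int_{t_0}^{t_0+\ell}I\,dt\ \ge\ I_\kappa\frac{1-e^{-\gamma\ell}}{\gamma}\ \ge\ \frac{I_\kappa\ell}{1+\gamma\ell}\ \ge\ \frac{I_\kappa\ell}{1+\Lambda}.$$
Summing over the components gives
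$$|E\cap[0,T]|\le\frac{3(1+\Lambda)}{\kappa}\int_0^TI\,dt+\frac\Lambda\gamma .$$
Now integrate (12), and use $w\le RI$ and $\kappa<1$:
$$w_0T\le R\Big(1+\frac{3(1+\Lambda)}{2\kappa}\Big)\int_0^TI\,dt+O(1)\le\frac{3R(1+\Lambda)}{\kappa}\int_0^TI\,dt+O(1).$$
Dividing by $T$ completes the proof. ∎

For $\gamma>1$, this bound is uniform over all admissible payoffs. Equation (13) shows why. During collective distancing, defectors disappear at rate at most one, while a small infection decays at rate about $\gamma$. If $\gamma>1$, the infection loses this race, and the incentive to cooperate soon ends.

## V. Tightness and Impact of Rationality

Define
$$\Phi(\gamma,\rho)=\Big(1-\frac1\gamma\Big)_++\frac1{1+\ln\rho}.$$
The definition of $\Lambda$ gives $\Phi\le(4+\ln(1/\kappa))/(1+\Lambda)$. Hence Theorem 2 bounds $\bar I$ below by a constant times $\Phi$. We now attain this order.

### A. Games that attain the bound

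For $\rho\ge2$, let $G_\rho$ be the game
$$a=\frac{w^*}{x^*+\rho y^*},\qquad b=\rho a,\qquad c=d=1 .$$
It is admissible, since $b<w^*/y^*<R-1$. Put $k=b-a$ and $v=w-w^*$. Then $w^*/2\le k<w^*/y^*<R-1$, and
$$D=a+ky-w=k(y-y^*)-v, \tag{15}$$
$$\psi-D=(R-k)(y-y^*),\qquad k\psi=(R-k)v+RD. \tag{16}$$

**Lemma 5.** *Let $R>2$ and $0\le\sigma<\infty$. In $G_\rho$, system (1), (3) has exactly one equilibrium in $\Omega$, and its Jacobian determinant is positive. Every trajectory converges to it or to a periodic orbit in $\Omega$.*

The proof is in the Appendix.

**Theorem 3.** *Fix $R>2$ and $x^*$. There are constants $C$ and $\rho_0$, depending only on $R$ and $x^*$, with the following property. Let $0<\gamma\le2$ and $\rho\ge\rho_0$. For all sufficiently large $\sigma$, every non-equilibrium logit trajectory of $G_\rho$ in $\Omega$ converges to a periodic orbit and satisfies*
$$\bar I\le C\,\Phi(\gamma,\rho).$$

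*Proof.* We show that every cycle carries a bounded amount of infection and has a long period.

*Step 1: a repelling neighborhood.* Let $m=\frac12\min\{x^*,y^*\}$. For $0<h\le1$, put $\tau=h/(2R)$ and
$$N=\{|v|\le h,\ |D|\le\tau\}.$$
By (15), (16), $k\ge w^*/2$ and $\gamma\le2$, we can choose $h$, depending only on $R$ and $x^*$, so that $N\subset\Omega$ and
$$m\le y\le1-m,\qquad |\dot w|\le km/4\qquad\text{on }N.$$
Choose $M>0$ with $L(-M/R)\le m/2$, and let $\sigma>M/\tau$. Then $p\ge1-m/2$ where $D\ge M/\sigma$, and $p\le m/2$ where $D\le-M/\sigma$. Since $\dot D=k(p-y)-\dot w$, we obtain
$$D\dot D>0\quad\text{on }N\cap\{|D|\ge M/\sigma\}. \tag{17}$$
On the sides $|v|=h$, (16) gives $v\dot v>0$, because $(R-k)h>R\tau$. So the field points strictly outward on $\partial N$, and a periodic orbit that meets $N$ lies in $N$.

Applying (17) where $|D|$ is largest, such an orbit lies in the convex set $N'=N\cap\{|D|\le M/\sigma\}$. On $N'$, the divergence in the coordinates $(y,w)$ is at least
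$$\sigma L'(M)k/R-1-4R .$$
This is positive for large $\sigma$. By Bendixson's criterion, no periodic orbit meets $N$.

*Step 2: motion outside $N$.* We claim that at every point of $\Omega\setminus N$ with $|\psi|<\tau$, one of two alternatives holds:
$$\big(D>\tau,\ \ y<y^*,\ \ \dot y\ge m\big)\qquad\text{or}\qquad\big(D<-\tau,\ \ y>y^*,\ \ \dot y\le-m\big). \tag{18}$$
If $|D|\le\tau$, then (16) would give $|v|\le2R\tau=h$, placing the point in $N$. So $|D|>\tau$. The first identity in (16) then determines the sign of $y-y^*$. The bounds on $p$ in Step 1 give the bounds on $\dot y$.

By (18) and (17), the equilibrium lies in $N'$. Its trace and determinant are positive, so it is a source. By Lemma 5, every other trajectory converges to a periodic orbit. Fix such an orbit, and let $T$ be its period.

*Step 3: infection per cycle is bounded.* We have $\partial p/\partial w<0$, because
$$\partial_w\Delta\mathcal U=-(1+a+ky)/(1+w)^2 .$$
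Where $\dot y=0$, we have $\ddot y=(\partial p/\partial w)\dot w$. Where $\dot w=0$, we have $\ddot w=\beta w\dot y$. So the tangent vector $(\dot y,\dot w)$ crosses the coordinate axes only transversally and counterclockwise.

The tangent of a simple closed regular plane curve makes exactly one full turn, by the theorem of turning tangents [10]. Hence $y$ and $w$ each have exactly one local maximum and one local minimum per period. Their total variations are therefore at most $2$ and $2R$.

By (18), at every time either $|\dot w|\ge\gamma\tau w$ or $|\dot y|\ge m$. Consequently
$$\int_0^Tw\,dt\le\frac1{\gamma\tau}\int_0^T|\dot w|\,dt+\frac Rm\int_0^T|\dot y|\,dt\le\frac1\gamma\Big(\frac{2R}\tau+\frac{4R}m\Big). \tag{19}$$

*Step 4: the period is long.* Start the orbit at the maximum of $w$. There $\psi=0$ and $\dot y\le0$, so (18) gives $D<-\tau$ and $y>y^*$. With $r=w/y$, it follows that
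$$w(0)>w^*,\qquad k+\tau<r(0)<R .$$
Put $w_1=4Ra/\tau$ and $\rho_0=(4R/(y^*\tau))^2$. For $\rho\ge\rho_0$, we have $w^*/w_1\ge\sqrt\rho$.

Let $T_1$ be the first time at which $w=w_1$ or $r=k+\tau/2$. Up to that time,
$$D=a-w\,\frac{r-k}{r}\le a-\frac{w_1\tau}{2R}=-a .$$
At the minimum of $w$, however, (18) gives $D>\tau$. Therefore $T_1<T$. There are two cases.

*Case (a): $w(T_1)=w_1$.* Since $\dot w/w\ge-\gamma R$, we get
$$\gamma T_1\ge\frac{\ln\rho}{2R}\ge\frac1{4R\Phi}.$$

*Case (b): $r(T_1)=k+\tau/2$.* Let $t_0<T_1$ be the last time at which $r=k+\tau$. On $[t_0,T_1]$, we have $r<R$, $y\ge w_1/R$ and $p\le L(-\sigma a/R)$. Take $\sigma$ so large that
$$\frac{R}{w_1}L(-\sigma a/R)\le\frac{\gamma}{1+\ln\rho}.$$
Then (13) gives $\dot r/r\ge-\gamma\Phi$ on this interval. Hence
$$\gamma T_1\ge\frac1\Phi\ln\frac{k+\tau}{k+\tau/2}\ge\frac{\tau}{2R\Phi}.$$

Since $\tau<1/2$, both cases give $\gamma T\ge\tau/(2R\Phi)$. Together with (19), this yields
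$$\bar I\le\langle w\rangle\le\frac{2R}{\tau}\Big(\frac{2R}\tau+\frac{4R}m\Big)\Phi .\qquad∎$$

**Corollary 1.** *Fix $R>2$ and $x^*$. For $\gamma>0$ and $\rho\ge1$, let $\mathcal B(\gamma,\rho)$ be the infimum of $\bar I$ over admissible games with $\delta_{PS1}\le\rho\,\delta_{TR1}$, rules (11), and initial states in $\Omega$. Then*
$$C^{-1}\Phi(\gamma,\rho)\le\mathcal B(\gamma,\rho)\le C\,\Phi(\gamma,\rho),$$
*where $C$ depends only on $R$ and $x^*$. The same holds if only logit rules with constant $\sigma$ are allowed. In particular, $\inf_\rho\mathcal B(\gamma,\rho)=0$ if and only if $\gamma\le1$.*

*Proof.* Theorem 2 gives the lower bound. Theorem 3 gives the upper bound when $\gamma\le2$ and $\rho\ge\rho_0$. Otherwise $\Phi$ is bounded below by a positive constant, and $\bar I\le1$ suffices. ∎

### B. The gain and cost of stabilization

We return to the setting of [1, Theorem 2], where low rationality makes the infection level $1-2/R$ LAS.

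**Corollary 2.** *Let $R>2$ and $x^*=1/2$, so that $I^*=1-2/R$.*

1. *In admissible games, the replicator burden satisfies*
$$\frac12<\frac{\bar I}{I^*}<\frac{R-1}{R-2},$$
*and neither bound can be improved.*
2. *If $\gamma\le1$, then for every $\varepsilon>0$ there is an admissible game with the following properties. Under replicator dynamics, and under logit learning with $\sigma\le4/(R-2)$, every initial state in $\Omega$ has burden exactly $I^*$. Under logit learning with any sufficiently large $\sigma$, every initial state in $\Omega\setminus\{\mathbf z^*\}$ has burden below $\varepsilon$.*

*Proof.* Part 1 is Theorem 1 with $x^*=1/2$.

For part 2, take $G_\rho$ with $\rho$ large. The point $\mathbf z^*$ is the logit equilibrium for every $\sigma$, so Theorem 3 gives the last claim. Since $c=d$, Theorem 1 gives $\bar I=I^*$ under replicator dynamics.

Finally, let $\sigma\le4/(R-2)$. We have $k<R-2$ and $L'\le1/4$. In the coordinates $(y,\ln w)$, the logit divergence is therefore at most $\sigma k/4-1-\gamma w<0$. No periodic orbit exists, and Lemma 5 gives convergence to $\mathbf z^*$. ∎

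Stabilization thus improves on imitation by a factor less than $(R-1)/(R-2)$. Compared with high rationality, it can be worse by any factor when $\gamma\le1$. For large $R$, lowering $\sigma$ can move the population from an average infection near zero to one near one.

## VI. Numerical Examples

We take $\beta=0.5$, $\gamma=0.2$ and $x^*=0.5$, as in [1, Table II]. Then $I^*=0.2$, and Theorem 1 confines the replicator burden to $(0.1,0.6)$. The entries below follow from the theorems and involve no simulation. They hold for almost every initial state in $\Omega$.

| $\delta_{TR1}$ | $\delta_{PS1}$ | $\delta_{TR0}$ | $\delta_{PS0}$ | Replicator burden |
|---|---|---|---|---|
| $1.5$ | $0.25$ | $-6.75$ | $-0.25$ | above $0.2$ |
| $1$ | $2600$ | $-404$ | $-10^4$ | in $(0.103,\,0.108)$ |
| $1$ | $15000$ | $-50004$ | $-10^4$ | in $(0.599,\,0.6)$ |

The first row is the game simulated in [1]. Its trace (9) equals $0.025$, so every non-equilibrium trajectory in $\Omega$ approaches a periodic orbit. Part 2 of Theorem 1 then gives $\bar I>0.2$, in agreement with the value of about $0.27$ reported there.

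The other rows are the games (8) with $K=10^4$ and $\theta=0.26$ or $\theta=1.5$, bounded using (10). In all three games, low-rationality logit learning stabilizes the same level $0.2$.

## VII. Conclusions and Future Work

For admissible games, we determined the sharp range of the average infection under imitation. For logit learning with $\mathcal R_0>2$, we determined the order of the least average in both the recovery rate and the payoff ratio. Stability alone does not rank the learning rules. Imitation waves gain at most a bounded factor over the equilibrium, whereas logit waves can gain an unbounded factor exactly when $\gamma\le1$.

We have not optimized the dependence of the constants in Theorems 2 and 3 on $\mathcal R_0$ and $x^*$. The sharp constant is open, as is the size of the constant-factor gain from varying $\sigma$ over time. Our extremal cycles also pass through very small prevalences, so their behavior in finite populations requires a stochastic analysis.

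## Appendix

**Proof of Lemma 2.** By Lemma 1, $\mathbf z^*$ is the only equilibrium in $\Omega$. Its Jacobian determinant is $-\beta w^*x^*y^*g'(w^*)>0$. By (PB), it suffices to show that the limit set $\omega$ of a trajectory avoids $\partial\Omega$.

We use the Butler–McGehee lemma [11]: if the limit set of a bounded trajectory contains a hyperbolic equilibrium but does not equal it, then it contains another point of that equilibrium's stable manifold.

In the $(y,w)$ plane, the corners $\mathbf z_0=(0,0)$ and $\mathbf z_1=(1,0)$ are hyperbolic saddles. Their stable manifolds lie in $\{y=0\}$ and $\{w=0\}$, respectively, so no trajectory in $\Omega$ converges to either. Since $\omega$ is a closed invariant subset of $\overline\Omega$, we can exclude the boundary in stages.

- Points of $\{y=0,\ w>0\}$ and $\{w=R-1,\ y<1\}$ leave $\overline\Omega$ in backward time, so they are not in $\omega$. The Butler–McGehee lemma then gives $\mathbf z_0\notin\omega$.
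- Points of $\{w=0,\ 0<y<1\}$ tend to $\mathbf z_0$ in backward time, so they are not in $\omega$. The same lemma gives $\mathbf z_1\notin\omega$.
- Points of $\{y=1,\ 0<w<R-1\}$ tend to $\mathbf z_1$ in backward time, so they are not in $\omega$.

Only the corner $(1,R-1)$ remains. Let $F(w)$ be an antiderivative of $(Q-P)/(\beta w)$, and put $s=\ln(y/x)-F(w)$. Then
$$\dot s=\Delta\mathcal U-(Q-P)(y-\hat y)=g(w).$$
The part of the forward trajectory with $w\le w^*$ has compact closure in $\Omega$, so $s$ is bounded there. Where $w\ge w^*$, Lemma 1 gives $\dot s\le0$. Hence $s$ is bounded above along the trajectory. Since $s\to+\infty$ at $(1,R-1)$, this corner is not in $\omega$. ∎

**Proof of Lemma 5.** On the line $\psi=0$, (16) gives
$$\Delta\mathcal U=-\frac{R-k}{R}\Big(1-\frac{y^*}{y}\Big),$$
which decreases in $y$. So $p-y$ has a negative derivative with respect to $y$ along this line. It is positive at $y=1/R$, where $p\ge1/2$, and negative at $y=1$. Hence there is exactly one equilibrium in $\Omega$. Its Jacobian determinant is $-\gamma w$ times that derivative, and so is positive.

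Since $\sigma$ is finite, $p$ stays in a compact subinterval of $(0,1)$, and therefore so does $y$. By (1), $w$ then stays away from $R-1$.

Whenever $w<\min\{a,w_0\}$, (15) gives $D>0$, and (12) gives $\dot V>0$. Elsewhere, $V$ is bounded below. Thus $V$ is bounded below along the trajectory, and $w$ stays away from zero. The claim follows from (PB). ∎
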